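\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Size lower bounds for tensor learning from inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant polynomials of $n$ vectors can be parameterized by scalar functions of their inner products, and many machine learning models are built on this fact. We show that at bounded depth the parameterization can cost an arbitrarily large power of $n$. This happens for the orthogonal, Lorentz, and symplectic groups, in every dimension $d\ge2$. Our examples are contractions of two moment tensors, which a two-layer tensor network computes with $O(n)$ neurons. For examples of degree $N$, an analytic network of depth $L$ on the inner products needs $n^{\Omega_L(N^{1/(2^{L+1}-2)})}$ neurons, and a matching construction shows that this exponent is sharp. The lower bound extends to hidden tensors of any fixed order. It also holds for approximation with polynomially bounded weights, where it separates inner-product models from an ordinary non-equivariant MLP. As a consequence, the first fundamental theorem of invariant theory has superpolynomial overhead for constant-depth arithmetic circuits, unlike the fundamental theorem of symmetric polynomials. All results are unconditional.
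\end{abstract}

\section{Introduction}

Point clouds, particle momenta, and sampled paths are all lists of vectors $v_1,\ldots,v_n\in\R^d$. The quantities one wants to predict from them usually transform in a known way under a change of frame, and there are two common ways to build this into a model. One is to carry tensors through the hidden layers and combine them by Clebsch--Gordan products \citep{geiger}. The other is to pass at once to the inner products $\ip{v_i}{v_j}$ and apply an ordinary network to these scalars \citep{villar}.

\citet{gregory} develop the second approach for tensor outputs. By their Corollaries 1 and 3, every polynomial map from vectors to tensors that is equivariant under an orthogonal, indefinite orthogonal, or symplectic group has the form
\begin{equation}\label{eq:model}
F(v_1,\ldots,v_n)=\sum_\alpha q_\alpha\big((\ip{v_i}{v_j})_{i,j=1}^n\big)\,T_\alpha(v_1,\ldots,v_n).
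\end{equation}
Here each $T_\alpha$ is an outer product of input vectors and copies of the invariant bilinear form, with its indices permuted. They learn the $q_\alpha$ with a multi-layer perceptron (MLP), which in their path signature experiment has three hidden GELU layers. They expect the resulting models to match Clebsch--Gordan methods in computational power. Their operation count, however, leaves the cost of the $q_\alpha$ as a parameter.

We show that this cost can dominate everything else, even when the target is simple and $d$ is $2$, $3$, or $4$.

\textbf{Our Contributions.}
We exhibit explicit invariants that have two-layer tensor networks of size $O(n)$, but for which bounded-depth networks on inner products need an arbitrarily large power of $n$ (Sec.~\ref{sec:main}). We determine the exponent, for the best choice of contraction pattern, up to a factor that depends only on the depth. The same theorem gives a hierarchy in the order of the hidden tensors: at any fixed depth, multiplying the allowed order by a suitable constant can save any prescribed power of $n$. We deduce lower bounds for \eqref{eq:model} with outputs of every order, and a superpolynomial lower bound for arithmetic circuits. These statements hold equally for the Lorentz and symplectic groups (Sec.~\ref{sec:groups}).

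In Section~\ref{sec:mlp} we compare the inner-product MLP with the usual baseline, an MLP on raw coordinates. At inverse-polynomial accuracy and with polynomially bounded weights, the baseline can be smaller by any power of $n$. Readers mainly interested in neural networks may go from Definition~\ref{def:moment} directly to Theorem~\ref{thm:mlp}.

\textbf{Related work.}
Universality is well understood for compact groups, both for tensor models \citep{dym} and for models of the form \eqref{eq:model} \citep{villar,gregory,liu}. Known advantages of high tensor order concern the ability to distinguish symmetric inputs \citep{joshi,cen}. Our targets lie in both model classes, and only the size differs.

Less is known about size. \citet{siegel} show that several equivariant ReLU architectures attain the same rates on H\"older classes as unconstrained networks. They ask whether a finer analysis reveals gaps between equivariant methods, or between equivariant and non-equivariant models. We give gaps of both kinds for analytic activations. \citet{zweig} separate two permutation-invariant architectures exponentially, and \citet{chen} give a planar target for which layer-wise equivariance forces a two-layer ReLU network to use more neurons.

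In algebraic complexity, \citet{blaser} proved that a symmetric polynomial with a small circuit also has a small circuit in the elementary symmetric polynomials. \citet[Theorem 1.2]{bhattacharjee} showed that this conversion increases the depth by only a constant. Corollary~\ref{cor:circuits} shows that the analogue of the latter theorem fails for $O(2)$. Lower bounds for symmetric circuits \citep{dawar} concern a different restriction, in which a finite group permutes the gates.

The closest work in technique is that of \citet{lst}, which builds on \citet{nisan}. We use their relative rank on variable sets of unequal sizes, their idea of making the ratio of the logarithms of these sizes badly approximable, and their induction on depth. When $d$ is at least the degree, the polynomial $q$ representing an invariant is unique, and their theorem can be applied to it directly. In fixed dimension this fails. The inner products satisfy many relations, so every representative $q$ has to be ruled out, and the invariant itself has a small constant-depth circuit. Our new step is a substitution and a coefficient matrix for which equivariance of the hidden features forces the loss of rank. A related use of a grading to force loss of rank appears in the bounds for weighted homogeneous formulas of \citet{fournier}. Our matching construction is in the spirit of the barrier results of \citet{lst2} and \citet{bhargav}.

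\section{Definitions}\label{sec:definitions}

We present the orthogonal case first and return to the other groups in Section~\ref{sec:groups}. Let $\T_k=(\R^d)^{\otimes k}$ carry the diagonal action, and extend $\ip{\cdot}{\cdot}$ to $\T_k$ index by index. We write $T^\sigma$ for the tensor $T$ with its indices permuted by $\sigma$, and $[m]=\{1,\ldots,m\}$. Unless stated otherwise, functions are real analytic near the origin of $(\R^d)^n$, and we identify two functions that agree there.

\begin{definition}[Order of a function]\label{def:order}
A scalar function has \emph{order at most $\ell$} if each homogeneous term of its Taylor series is a linear combination of entries of $SO(d)$-equivariant polynomial maps $(\R^d)^n\to\T_k$ with $k\le\ell$.
\end{definition}

The homogeneous Taylor terms of an equivariant map are equivariant. Hence invariants have order $0$, and every entry of an equivariant tensor or pseudotensor feature of order $k$ has order at most $k$.

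\begin{definition}[Networks]\label{def:network}
Let $V_0$ be the space of polynomials of degree at most two. A \emph{network} of depth $L$ and fan-in $\nu$ consists of layers $j=1,\ldots,L$ of \emph{neurons}
\[
u=\varphi(w_1,\ldots,w_\nu),\qquad w_1,\ldots,w_\nu\in V_{j-1},
\]
where $V_j$ is spanned by $V_{j-1}$ and the neurons of layer $j$. The function $\varphi$ may differ from neuron to neuron, and is any function analytic near $(w_1(0),\ldots,w_\nu(0))$. The network \emph{computes} the elements of $V_L$, and its \emph{size} is the number of neurons. It has \emph{order at most $\ell$} if every argument $w_c$ of every neuron does.
\end{definition}

Inner products, linear combinations, and skip connections are free in this model. An MLP on inner products with an analytic activation has order $0$ and fan-in $1$. A network that applies equivariant linear maps, pairwise tensor products, and analytic gates to Cartesian or spherical tensors of order at most $\ell$ has order at most $\ell$, and its fan-in does not depend on $n$.

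\begin{definition}[Moment invariants]\label{def:moment}
Let $F_0=0,F_1=1,F_2=1,\ldots$ be the Fibonacci numbers. Fix integers $J\ge4$ and $h\ge1$, and put
\[
A=F_J,\qquad B=F_{J+1},\qquad a=hA,\qquad b=hB,\qquad N=2hAB.
\]
The $k$th \emph{moment tensor} is $M_k=\frac1n\sum_{i=1}^nv_i^{\otimes k}$. For a permutation $\sigma$ of $aB=bA=N/2$ indices, let
\begin{equation}\label{eq:target}
f_\sigma(v_1,\ldots,v_n)=\big\langle M_a^{\otimes B},\,(M_b^{\otimes A})^\sigma\big\rangle .
\end{equation}
For a depth $L\ge1$ we write $\beta_L=B^{1/(2^L-1)}$.
\end{definition}

The polynomial $f_\sigma$ is homogeneous of degree $N$ and invariant under $O(d)$ and under reordering the inputs. Contractions of moment tensors are the basis functions of moment tensor potentials \citep{shapeev}, and their planar analogues are standard in image analysis \citep{flusser}.

The permutation $\sigma$ determines a bipartite multigraph $\Gamma$ with $B$ left vertices of degree $a$ and $A$ right vertices of degree $b$, and every such multigraph arises in this way. Expanding \eqref{eq:target} gives
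\begin{equation}\label{eq:graph}
f_\sigma=n^{-A-B}\sum_{\iota:\,V(\Gamma)\to[n]}\ \prod_{(s,t)\in E(\Gamma)}\ip{v_{\iota(s)}}{v_{\iota(t)}},
\end{equation}
where each edge is written with its left endpoint first.

\section{Size of $O(d)$-equivariant networks}\label{sec:main}

Our main theorem says that $f_\sigma$ is cheap for a network that can store the two moment tensors, and expensive for a bounded-depth network whose order is smaller by a factor of $2B$. The lower bound covers every way of using the relations among inner products in dimension $d$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $\sigma$ be arbitrary.
\begin{enumerate}
\item[(a)] The invariant $f_\sigma$ is computed by a network of order at most $b$, depth $2$, fan-in $N$, and size at most $2nd^b+d^{N/2}$, all of whose neurons are products.
\item[(b)] Let $\ell\le h/2$ and $n\ge(N\nu)^N$. Every network of order at most $\ell$, depth $L$, and fan-in $\nu$ that computes $f_\sigma$ has size
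\[
S\ \ge\ n^{\beta_L/(576L)-1}.
\]
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. With $h=1$ and $\ell=0$ it applies to inner-product models, and then $B=\Theta(\sqrt N)$. With $h=2\ell$ it gives the hierarchy mentioned in the introduction. For every $L$ and $\kappa$ there is a $B$, independent of $\ell\ge1$, such that order $2B\ell$ allows size $O(n)$ where order $\ell$ requires size $n^\kappa$.

The following example shows where the cost comes from.

\begin{example}
Take $h=1$ and $(A,B)=(3,5)$, so that $f_\sigma$ contracts five copies of $M_3$ against three copies of $M_5$. No proper nonempty subcollection can be contracted completely in this way. For instance, two copies of $M_3$ against one copy of $M_5$ leave a vector. A scalar network has to close the remaining index against an input vector, and then keep track of which input it used. In general, $p$ copies of $M_a$ and $r$ copies of $M_b$ leave $|ap-br|$ indices. Since the golden ratio is badly approximable, this number is at least a constant times $b/(p+r)$ for $1\le p+r\le B/2$. The proof turns these leftover indices into a loss of rank.
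\end{example}

The exponent $\beta_L$ decreases very quickly with $L$. The next theorem, proved in Appendix~\ref{app:upper}, shows that this is the true behavior.

\begin{theorem}\label{thm:upper}
For every $L\ge1$ there is a $\sigma$ such that, for all $n$ and $d$, the invariant $f_\sigma$ is computed from the inner products by a network of order $0$, depth $L$, fan-in $N$, and size at most $(A+B)\,n^{154\beta_L}$.
\end{theorem}

For the best $\sigma$, the optimal exponent at depth $L$ is therefore $\Theta_L(\beta_L)$ as $B\to\infty$. The least depth at which the exponent falls below a large absolute constant is $(1+o(1))\log_2\log B$.

The lower bound passes to the coefficients in \eqref{eq:model} for outputs of any order.

\begin{cor}\label{cor:outputs}
Fix $d\ge2$ and positive integers $k,L,\nu,\kappa$. Take $h=2k$ and $B$ sufficiently large, and consider the equivariant map
\[
F(v_1,\ldots,v_{n+1})=f_\sigma(v_1,\ldots,v_n)\,v_{n+1}^{\otimes k}.
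\]
For all large $n$ and every expansion of $F$ in the form \eqref{eq:model}, a network of order $0$, depth $L$, and fan-in $\nu$ that computes all the coefficients $q_\alpha$ has size at least $n^\kappa$.
\end{cor}

Letting the degree grow slowly with $n$ makes the gap superpolynomial. An \emph{arithmetic circuit} uses weighted sums and products of unbounded fan-in over $\R$. Its size is the number of wires, and its \emph{product depth} is the largest number of product gates on a path.

\begin{cor}\label{cor:circuits}
Fix $d\ge2$. There are invariant polynomials $f_n$ of $n$ vectors in $\R^d$ that have circuits of product depth $2$ and size $n^{1+o(1)}$ in the coordinates, and that have the following property. For every fixed $\Delta\ge1$ and all large $n$, any circuit of product depth $\Delta$ that computes $f_n$ from the inner products has size at least $n^{(\log n)^c}$, where $c=4^{-\Delta}/3$.
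\end{cor}

Both corollaries are proved in Appendix~\ref{app:corollaries}.

\begin{remark}\label{rem:division}
Regularity at the origin cannot simply be dropped. Where $v_1,\ldots,v_d$ form a basis, the coordinates of every $v_i$ in that basis are rational functions of the inner products. On this set, the construction in Theorem~\ref{thm:lower}(a) computes $f_\sigma$ from inner products in bounded depth with $O(n)$ operations, one of which is a division by a Gram determinant. Theorem~\ref{thm:lower}(b) measures the cost of removing that division.
\end{remark}

\section{Generalizations to other groups}\label{sec:groups}

Neither compactness nor positivity of the inner product plays a role. Let $G$ be an orthogonal group $O(s,d-s)$ of any signature, such as the Lorentz group $O(1,3)$, or the symplectic group $Sp(d)$ with $d$ even. We take its invariant form in the standard basis, with matrix
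\[
\begin{pmatrix}I_s&0\\0&-I_{d-s}\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}0&I_{d/2}\\-I_{d/2}&0\end{pmatrix}.
\]

\begin{theorem}\label{thm:groups}
Let $d\ge2$. Theorems~\ref{thm:lower} and~\ref{thm:upper} and Corollaries~\ref{cor:outputs} and~\ref{cor:circuits} hold for $G$, with the same constants, when $\ip{\cdot}{\cdot}$ is the form preserved by $G$ and $SO(d)$ in Definition~\ref{def:order} is replaced by the identity component of $G$.
\end{theorem}

The appendices are written for all these groups at once, so they prove Theorem~\ref{thm:groups}. The lower bound uses two vectors $e_+,e_-\in\C^d$, with entries of modulus at most one, such that the complex bilinear extension of the form satisfies
\begin{equation}\label{eq:null}
\ip{e_+}{e_+}=\ip{e_-}{e_-}=0,\qquad \ip{e_+}{e_-}=1.
\end{equation}
For $Sp(d)$ take the standard basis vectors $e_1$ and $e_{d/2+1}$. For $O(s,d-s)$ choose $u_j\in\{e_j,\mathrm{i}e_j\}$ with $\ip{u_j}{u_j}=1$ for $j=1,2$, and take $e_\pm=(u_1\pm\mathrm{i}u_2)/\sqrt2$.

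\section{Comparison with a non-equivariant baseline}\label{sec:mlp}

We now turn from exact computation to approximation by standard MLPs with a linear output layer. Call an activation $\psi:\R\to\R$ \emph{admissible} if it is not a polynomial and extends holomorphically, with bounded derivative, to the strip $|\operatorname{Im}z|<1$. GELU, SiLU, and $\tanh$ are admissible.

Errors are measured uniformly on the cube $[-1,1]^{dn}$. On this cube $|f_\sigma|\le d^{N/2}$, and for $O(d)$ we have $f_\sigma=1$ when all the inputs equal one unit vector. The scale of the target is therefore independent of $n$.

\begin{theorem}\label{thm:mlp}
Fix a group $G$ as in Section~\ref{sec:groups} with $d\ge2$, an admissible activation, a depth $L$, and $\kappa\ge2$. Take $h=1$ and $B$ with $\beta_L>576L(\kappa+1)$, and put $C=3\kappa(L+1)N(N+1)$. For every $\sigma$ and all large $n$, the following hold.
\begin{enumerate}
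\item[(a)] Some MLP on the $dn$ coordinates, with two hidden layers, $O(n\log n)$ neurons, and weights of magnitude $(\log n)^{O(1)}$, approximates $f_\sigma$ with error at most $n^{-C}$.
\item[(b)] Every MLP on the $n^2$ inner products, with $L$ hidden layers, at most $n^\kappa$ neurons, and weights of magnitude at most $n^\kappa$, has error greater than $n^{-C}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mlp}. The bound on the weights is a quantitative form of the regularity discussed in Remark~\ref{rem:division}.

\section{Discussion}

Inner products determine every invariant polynomial of vectors, but a shallow network may need very many neurons to recover it from them. At bounded depth, the parameterization \eqref{eq:model} cannot simulate tensor networks with a fixed polynomial overhead. Adding hidden tensors of a fixed order does not change this, and the obstruction is already present in the plane.

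The results are asymptotic. The degrees at which our constants give a nontrivial bound are very large, as is the accuracy exponent $C$, so nothing here conflicts with the experiments of \citet{gregory} or with the statistical benefits of equivariance. Our proofs do not cover ReLU networks or approximation to constant accuracy. They also give no lower bound at unbounded depth, where the examples of Theorem~\ref{thm:upper} become easy.

\appendix

\section{Basic properties of relative rank}\label{app:rank}

Suppose that a set of variables is partitioned into $N$ groups, each declared a \emph{row group} or a \emph{column group}. For a complex power series $w$ and a nonempty set $I$ of groups, let $w_I$ be the sum of those terms of $w$ that have degree one in each group of $I$ and degree zero in every other group.

Arrange the coefficients of $w_I$ in a matrix. Its rows are indexed by the choices of one variable from each row group in $I$, and its columns by the same choices for the column groups. An empty family of groups contributes one index. If the matrix has $R_I$ rows and $C_I$ columns, the \emph{relative rank} \citep{lst} is
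\[
\rho(w_I)=\frac{\operatorname{rank}(w_I)}{\sqrt{R_IC_I}}.
\]

\begin{lemma}\label{lem:rank}
For power series $w$ and $w'$, the following hold.
\begin{enumerate}
\item[(a)] $\rho(w_I)\le\min\{R_I/C_I,\,C_I/R_I\}^{1/2}\le1$.
\item[(b)] $\rho(\lambda w_I+\lambda'w'_I)\le\rho(w_I)+\rho(w'_I)$ for all scalars $\lambda,\lambda'$.
\item[(c)] $\rho(w_Iw'_{I'})=\rho(w_I)\rho(w'_{I'})$ if $I$ and $I'$ are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
The rank is at most $\min\{R_I,C_I\}$ and is subadditive. The matrix of $w_Iw'_{I'}$ is the Kronecker product of the two matrices.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $u=\varphi(w_1,\ldots,w_\nu)$ with $\varphi$ analytic near $(w_1(0),\ldots,w_\nu(0))$. Then $u_I$ is a linear combination of at most $(N\nu)^N$ products
\[
(w_{c_1})_{I_1}\cdots(w_{c_s})_{I_s},
\]
where $\{I_1,\ldots,I_s\}$ is a partition of $I$ into nonempty sets and $c_1,\ldots,c_s\in[\nu]$.
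\end{lemma}

\begin{proof}
Expand $u$ as a power series in the $w_c-w_c(0)$. In a product of such factors, a term that contributes to $u_I$ takes each group of $I$ from exactly one factor, and takes at least one group from each factor. There are at most $N^N$ partitions of $I$, and at most $\nu^N$ choices of the $c_i$ for each partition.
\end{proof}

We will also use the polarization identity
\begin{equation}\label{eq:polar}
z_1\cdots z_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,(\epsilon_1z_1+\cdots+\epsilon_kz_k)^k.
\end{equation}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We prove a stronger form of part (b), which is needed again later.

\begin{proposition}\label{prop:robust}
Let $\ell\le h/2$ and $n\ge(N\nu)^N$. Let $\Phi$ be computed by a network of order at most $\ell$, depth $L$, fan-in $\nu$, and size $S$. Suppose that the homogeneous term $\Phi_N$ of degree $N$ in its Taylor series satisfies $|\Phi_N-f_\sigma|\le n^{-N}$ on $[-1,1]^{dn}$. Then $S\ge n^{\beta_L/(576L)-1}$.
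\end{proposition}

The plan is to place every input on one of the two complex lines spanned by the vectors in \eqref{eq:null}. After this substitution, $f_\sigma$ has relative rank one, while every small part of a function of low order has small relative rank. We set up the variables, state two lemmas, deduce the proposition and the theorem, and prove the lemmas last.

Let $m=\lfloor\frac12(n/N)^{1/b}\rfloor$. Since $n\ge N^N$ and $N\ge6b\ge30$, we have $m\ge\frac14(n/N)^{1/b}$ and $N4^b\le N^{N/2}\le\sqrt n$. Therefore
\begin{equation}\label{eq:m}
N(2m)^b\le n\qquad\text{and}\qquad m^b\ge\sqrt n.
\end{equation}
For each $i\in[B]$, introduce one \emph{long} group of variables $\{x_{i,0,\tau}:\tau\in[m]^{a-1}\}$ and $a-1$ \emph{short} groups $\{x_{i,s,\mu}:\mu\in[m]\}$, $s\in[a-1]$. For each $j\in[A]$, introduce groups of $y$-variables in the same way, with $b$ in place of $a$. This gives a set $\mathcal I$ of $aB+bA=N$ groups. We assign them as follows.
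\begin{center}
\begin{tabular}{c|cc}
&long&short\\\hline
$x$-groups&row&column\\
$y$-groups&column&row
\end{tabular}
\end{center}
Short $x$-groups and short $y$-groups have the same size and lie on opposite sides. This is what lets equivariance control the shape of the coefficient matrix. Let $t(I)$ be the number of long groups in $I$, and define
\[
P_i=\sum_{\tau\in[m]^{a-1}}x_{i,0,\tau}\prod_{s=1}^{a-1}x_{i,s,\tau_s},
\qquad
Q_j=\sum_{\tau\in[m]^{b-1}}y_{j,0,\tau}\prod_{s=1}^{b-1}y_{j,s,\tau_s}.
\]

\begin{lemma}\label{lem:substitution}
There is a substitution $v=v(x,y)$ in which each $v_i$ is $e_+$ times a linear form in $x$, or $e_-$ times a linear form in $y$, such that
\[
f_\sigma(v(x,y))=n^{-A-B}(P_1+\cdots+P_B)^B(Q_1+\cdots+Q_A)^A.
\]
The linear forms have complex coefficients of modulus at most one.
\end{lemma}

From now on, for a function $w$ of $v$, the notation $w_I$ refers to its Taylor series after this substitution.

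\begin{lemma}\label{lem:loss}
If $w$ has order at most $h/2$ and $1\le t(I)\le B/2$, then $\rho(w_I)\le n^{-1/(32\,t(I))}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
\emph{Step 1: $\rho(\Phi_{\mathcal I})=1$.} By Lemma~\ref{lem:substitution},
\[
(f_\sigma)_{\mathcal I}=A!\,B!\,n^{-A-B}\,P_1\cdots P_B\,Q_1\cdots Q_A.
\]
A row index amounts to a choice of one tuple $\tau$ for each of the $A+B$ factors, and so does a column index. The coefficient is nonzero exactly when the two choices agree. The matrix is thus $A!\,B!\,n^{-A-B}$ times an identity matrix, of dimension $m^{(a-1)B+(b-1)A}\le n^{A+B}$.

Let $E=\Phi_N-f_\sigma$, and let $\hat E$ be the symmetric $N$-linear form with $\hat E(v,\ldots,v)=E(v)$. Polarization gives
\[
N!\,\hat E(\xi_1,\ldots,\xi_N)=2^{-N}\sum_{\epsilon\in\{\pm1\}^N}\epsilon_1\cdots\epsilon_N\,E(\epsilon_1\xi_1+\cdots+\epsilon_N\xi_N).
\]
For $\xi_i$ in the real cube, this is at most $N^Nn^{-N}$ in modulus. Splitting into real and imaginary parts gives the bound $(2N)^Nn^{-N}\le n^{2-N}$ for complex $\xi_i$ with entries of modulus at most one. Each coefficient of $E_{\mathcal I}$ has this form, with the $\xi_i$ equal to partial derivatives of $v(x,y)$.

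Every absolute row sum of the matrix of $E_{\mathcal I}$ is therefore at most $n^{A+B+2-N}$. This is less than $n^{-A-B}$, because $N\ge6B>2(A+B)+2$. The matrix of $\Phi_{\mathcal I}=(f_\sigma)_{\mathcal I}+E_{\mathcal I}$ is strictly diagonally dominant, so it is invertible. In particular $\Phi\notin V_0$, and $S\ge1$.

\emph{Step 2: an upper bound on relative rank.} Put $K=\beta_L/576$. If $K<1$, the proposition follows from $S\ge1$, so assume $K\ge1$. Define an increasing sequence by $t_0=3$ and $t_j=32K\,t_{j-1}^2$. Then
\[
t_L=3(96K)^{2^L-1}=3B/6^{2^L-1}\le B/2.
\]
We claim that for $0\le j\le L$,
\begin{equation}\label{eq:claim}
w\in V_j\ \text{ and }\ t(I)\ge t_j\quad\Longrightarrow\quad\rho(w_I)\le(Sn)^jn^{-K}.
\end{equation}
If $w\in V_0$, then $w_I=0$ because $|I|\ge3$. Now let $j\ge1$. Up to an element of $V_0$, the function $w$ is a linear combination of at most $S$ neurons, whose arguments lie in $V_{j-1}$ and have order at most $h/2$. By Lemma~\ref{lem:chain} and $(N\nu)^N\le n$, the polynomial $w_I$ is a linear combination of at most $Sn$ products $(w_{c_1})_{I_1}\cdots(w_{c_s})_{I_s}$ formed from such arguments. By Lemma~\ref{lem:rank}(b), it suffices to bound the relative rank of each product by $(Sn)^{j-1}n^{-K}$.

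If some part has $t(I_i)\ge t_{j-1}$, apply the induction hypothesis to that factor. The other factors have relative rank at most one, and Lemma~\ref{lem:rank}(c) gives the bound.

Otherwise every part has $t(I_i)<t_{j-1}\le B/2$. The numbers $t(I_i)$ add up to at least $t_j$, so at least $t_j/t_{j-1}=32Kt_{j-1}$ of them are nonzero. By Lemma~\ref{lem:loss}, each corresponding factor has relative rank at most $n^{-1/(32t_{j-1})}$. The product has relative rank at most $n^{-K}$. This proves \eqref{eq:claim}.

Finally, $t(\mathcal I)=A+B\ge t_L$. The two steps give $1\le(Sn)^Ln^{-K}$, that is, $S\ge n^{K/L-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (b) is the case $\Phi=f_\sigma$ of Proposition~\ref{prop:robust}. For part (a), let the first layer compute the entries of all the $v_i^{\otimes a}$ and $v_i^{\otimes b}$. The entries of $M_a$ and $M_b$ then lie in $V_1$ and have order at most $b$. The matrix of the bilinear form has one nonzero entry $\pm1$ in each row. Hence \eqref{eq:target} is a signed sum of $d^{N/2}$ products, each of $A+B$ entries of $M_a$ and $M_b$. These products form the second layer.
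\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:substitution}]
Let $z_1\cdots z_a$ be a monomial of one of the $P_i$. For each $\epsilon\in\{\pm1\}^a$ and each of the $a$ complex solutions $\zeta$ of
\[
\zeta^a=\frac{\epsilon_1\cdots\epsilon_a}{a\,2^aa!},
\]
use one input vector $\zeta(\epsilon_1z_1+\cdots+\epsilon_az_a)\,e_+$. By \eqref{eq:polar}, these vectors contribute $z_1\cdots z_a\,e_+^{\otimes a}$ to $nM_a$. The numbers $A\ge3$ and $B$ are coprime, so $a\nmid b$. Hence $\sum_\zeta\zeta^b=0$ for each $\epsilon$, and these vectors contribute nothing to $M_b$.

Treat the monomials of the $Q_j$ in the same way, with $b$ and $e_-$ in place of $a$ and $e_+$. Since $b\nmid a$, they contribute nothing to $M_a$. The number of vectors used is
\[
Bm^{a-1}a2^a+Am^{b-1}b2^b\le N(2m)^b\le n
\]
by \eqref{eq:m}. Set the remaining inputs to zero. Then $nM_a=(\sum_iP_i)\,e_+^{\otimes a}$ and $nM_b=(\sum_jQ_j)\,e_-^{\otimes b}$. A tensor power of $e_-$ is unchanged by $\sigma$, and $\ip{e_+}{e_-}=1$, so \eqref{eq:target} gives the stated formula.
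\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
We may assume $w_I\ne0$. Let $I$ contain $p$ long and $p'$ short $x$-groups, and $r$ long and $r'$ short $y$-groups. Put
\[
t=p+r,\qquad \chi=(p+p')-(r+r'),\qquad \delta=Ap-Br.
\]

We first show that $|\chi|\le h/2$. Define $H$ on $\C^d$ by $He_\pm=\pm e_\pm$ and $H=0$ on the orthogonal complement of $\operatorname{span}(e_+,e_-)$. By \eqref{eq:null}, $\ip{Hu}{u'}+\ip{u}{Hu'}=0$ for all $u,u'$. Thus $H$ lies in the complexification of the Lie algebra $\mathfrak g$ of $G$.

Let $T:(\R^d)^n\to\T_k$ be a polynomial map that is equivariant under the identity component of $G$. Differentiating the equivariance gives $\mathrm DT(v)[Xv]=X\cdot T(v)$ for $X\in\mathfrak g$. Both sides are linear in $X$ and polynomial in $v$, so the identity holds for $X=H$ and complex $v$. Since $Hv(x,y)=v(x,-y)$, it becomes
\[
\Big(\sum x\,\partial_x-\sum y\,\partial_y\Big)T(v(x,y))=H\cdot T(v(x,y)),
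\]
where the sums run over all the variables. A nonzero coefficient of a monomial in $T(v(x,y))$ is therefore an eigenvector of $H$, and its eigenvalue is the $x$-degree minus the $y$-degree of that monomial. The eigenvalues of $H$ on $(\C^d)^{\otimes k}$ lie in $[-k,k]$. By Definition~\ref{def:order}, we get $|\chi|\le h/2$.

Next we bound $\delta$ from below. Cassini's identity $B^2-AB-A^2=\pm1$ gives
\[
B^2(p^2-pr-r^2)=\pm p^2+\delta\,(Bp+Ap+Br).
\]
The integer $p^2-pr-r^2$ is nonzero, because $(p,r)\ne(0,0)$ and the golden ratio is irrational. Also $p\le B/2$ and $Bp+Ap+Br\le2Bt$. Hence $B^2\le B^2/4+2Bt|\delta|$, and $|\delta|\ge B/(4t)$. In particular the integer $\delta$ is nonzero, so $|\chi|\le h|\delta|/2$.

Finally, the assignment of rows and columns gives
\[
\log_m(R_I/C_I)=(a-1)p+r'-p'-(b-1)r=h\delta-\chi.
\]
This has modulus at least $h|\delta|/2\ge b/(8t)$. By Lemma~\ref{lem:rank}(a) and \eqref{eq:m},
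\[
\rho(w_I)\le m^{-b/(16t)}\le n^{-1/(32t)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We construct a multigraph $\Gamma$ whose vertices are arranged in a shallow tree of small bags, and then evaluate \eqref{eq:graph} along the tree. It suffices to construct $\Gamma$ for $h=1$, since each edge can then be repeated $h$ times.

Let $\gamma=(1+\sqrt5)/2$, so that $\gamma^{s-2}\le F_s\le\gamma^{s-1}$ for $s\ge1$. Put
\[
k=6+\Big\lceil\frac{J}{2^L-1}\Big\rceil,\qquad \pi_s=(F_{s+1},F_s).
\]
Since $\gamma^J\le\gamma B$, we have $F_{k+2}\le\gamma^{k+1}\le\gamma^9\beta_L<77\beta_L$.

For $1\le s\le J$, a \emph{piece of type $\pi_s$} has $F_{s+1}$ left vertices with $A$ half-edges each and $F_s$ right vertices with $B$ half-edges each. Some left half-edges are matched with right half-edges to form edges. We require the following.
\begin{enumerate}
\item[(i)] The vertices are partitioned into nonempty bags of size at most $F_{k+2}$, which are the nodes of a rooted tree.
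\item[(ii)] Every edge lies inside a bag or joins a bag to its parent.
\item[(iii)] The unmatched half-edges are all in the root bag and all on the same side.
\end{enumerate}
The \emph{height} of the piece is the number of levels of the tree. By (iii) and d'Ocagne's identity, the number of unmatched half-edges is
\begin{equation}\label{eq:unmatched}
|AF_{s+1}-BF_s|=F_{J-s}\le A/F_{s+1}.
\end{equation}
For $s<J$ the inequality follows from $F_J=F_{s+1}F_{J-s}+F_sF_{J-s-1}$, and for $s=J$ it is trivial.

\begin{lemma}\label{lem:pieces}
Let $j_1=k$ and $j_{i+1}=2j_i+k-6$. For every $i\ge1$ and $1\le s\le\min\{j_i,J\}$, there is a piece of type $\pi_s$ and height at most $i$.
\end{lemma}

\begin{proof}
For $i=1$, put all the vertices in one bag and match half-edges until one side is exhausted. For the induction step, write $j=j_i$ and let $j<s\le\min\{j_{i+1},J\}$. The Fibonacci recurrence gives
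\[
\pi_s=F_{s-j+1}\pi_j+F_{s-j}\pi_{j-1},
\qquad
\pi_j=\pi_k+\sum_{u=k-1}^{j-2}\pi_u.
\]
The first identity has $F_{s-j+2}$ summands, counted with multiplicity. Expand one copy of $\pi_j$ in it by the second identity, and take the leading summand $\pi_k$ as the new root bag. Realize every other summand by a piece of height at most $i$, and make its root a child of the new root.

By \eqref{eq:unmatched}, the total number of unmatched half-edges in these pieces is at most
\[
A\Big(\sum_{u\ge k}\frac1{F_u}+\frac{F_{s-j+2}}{F_j}\Big)
\le A\big(1+\gamma^{s-2j+3}\big)\le A(1+F_{k-1})\le AF_k.
\]
Here we used $\sum_{u\ge k}1/F_u\le3/F_k\le1$ and $s-2j+3\le k-3$. The new root bag has at least $AF_k$ half-edges on each side. We can therefore match every unmatched half-edge of the children to a half-edge of the opposite side in the root. We then match half-edges inside the root until one side is exhausted.
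\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By induction, $j_L\ge(2^L-1)(k-6)\ge J$. Lemma~\ref{lem:pieces} gives a piece of type $\pi_J=(B,A)$ and height at most $L$. It has no unmatched half-edges, by \eqref{eq:unmatched}. Repeating each edge $h$ times gives the multigraph $\Gamma$ of some permutation $\sigma$.

For a bag $X$, let $X^+$ be its parent, with $X^+=\emptyset$ at the root. For a labeling $\iota:X^+\to[n]$, define recursively
\[
W_{X,\iota}=\sum_{\iota':X\to[n]}\Pi_{X,\iota,\iota'}\prod_{Y\text{ child of }X}W_{Y,\iota'},
\]
where $\Pi_{X,\iota,\iota'}$ is the product of the inner products on the edges inside $X$ or between $X$ and $X^+$. By (ii) and \eqref{eq:graph}, the value at the root is $n^{A+B}f_\sigma$.

Each summand is one product neuron with at most $N/2+A+B\le N$ arguments, all of them invariant. The depth is at most $L$. There are at most $A+B$ bags, and each needs at most $n^{2F_{k+2}}\le n^{154\beta_L}$ neurons.
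\end{proof}

\section{Proofs of Corollaries \ref{cor:outputs} and \ref{cor:circuits}}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:outputs}]
Let $S$ be the size of the network for the coefficients. The expansion has $U=O(n^k)$ distinct terms. The $(1,\ldots,1)$ entry of each term is a constant times the product of $q_\alpha$ and at most $k$ input coordinates. One more layer of $U$ neurons therefore computes the $(1,\ldots,1)$ entry of $F$.

Set $v_{n+1}=ze_1$ for a scalar $z$. The coefficient of $z^k$ in that entry is $f_\sigma$. Replace every neuron by its $k+1$ Taylor coefficients of degrees $0,\ldots,k$ in $z$. By the chain rule, each of these is an analytic function of the coefficients of degrees $0,\ldots,k$ of the original arguments. We obtain a network for $f_\sigma$ of depth $L+1$, fan-in $(k+1)\max\{\nu,k+1\}$, and size at most $(k+1)(S+U)$.

This network has order at most $k=h/2$. Indeed, the part of degree $j$ in $v_{n+1}$ of an invariant polynomial has the form $\ip{T(v_1,\ldots,v_n)}{v_{n+1}^{\otimes j}}$, where $T$ is an equivariant polynomial map into $\T_j$. Hence the $z^j$ coefficient of an argument of order $0$ has order at most $j$. The remaining arguments are coordinates or constants.

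For large $n$, Theorem~\ref{thm:lower}(b) now gives
\[
(k+1)(S+U)\ge n^{\beta_{L+1}/(576(L+1))-1}.
\]
Choose $B$ so that the exponent exceeds $\max\{k,\kappa\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:circuits}]
For large $n$, take $h=1$, let $B$ be the largest Fibonacci number at most $(\log n)^{1/3}$, and let $f_n=f_\sigma$ for any $\sigma$. Then $N\le2(\log n)^{2/3}$, so Theorem~\ref{thm:lower}(a) gives a circuit of product depth $2$ and size $n^{1+o(1)}$.

Consider a circuit of size $s$ and product depth $\Delta$ that computes $f_n$ from the inner products. We convert it into a network, gate by gate, preserving Taylor series through degree $N$. If more than $N$ inputs of a product gate vanish at the origin, replace the gate by zero. Otherwise let $Z$ index the inputs that vanish there. Near the origin,
\[
\prod_iw_i=\Big(\prod_{i\notin Z}w_i(0)\Big)\exp\Big(\sum_{i\notin Z}\log\frac{w_i}{w_i(0)}\Big)\prod_{i\in Z}w_i.
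\]
This takes one layer of logarithms, followed by one neuron with at most $N+1$ arguments. All arguments are power series in the inner products. The result is a network of order $0$, depth $2\Delta$, fan-in $N+1$, and size at most $2s$, whose output $\Phi$ has $\Phi_N=f_n$.

Since $(N(N+1))^N=n^{o(1)}$, Proposition~\ref{prop:robust} applies and gives $2s\ge n^{\beta_{2\Delta}/(1152\Delta)-1}$. We have $\beta_{2\Delta}=\Theta((\log n)^{c'})$ with $c'=1/(3(4^\Delta-1))>c$, and the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:mlp}}\label{app:mlp}

Let $C_0\ge1$ bound $|\psi'|$ on the strip. For part (a) we use the standard device of extracting monomials from the Taylor series of the activation \citep{mhaskar}, with enough nodes to keep the weights small. For part (b) we show that uniform approximation controls the Taylor term of degree $N$.

\begin{lemma}\label{lem:product}
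Fix $k\ge1$, and let $\mu>k$. The product $z_1\cdots z_k$ is approximated on $[-2,2]^k$ with error $O(\mu^{2k+1}2^{-\mu})$ by an MLP with one hidden layer, $O(\mu)$ neurons, and weights $O(\mu^{2k})$.
\end{lemma}

\begin{proof}
By \eqref{eq:polar} and rescaling, it suffices to approximate $z^k$ on $[-1,1]$. Since $\psi$ is not a polynomial, there is a real $z_0$ such that $\psi(z_0+z)=\sum_i\psi_iz^i$ has $\psi_k\ne0$. Cauchy's estimate gives $|\psi_i|\le C_0$ for $i\ge1$.

Let $s_1,\ldots,s_\mu$ be the Chebyshev nodes of $[-\frac12,\frac12]$. In terms of the Chebyshev polynomials $\mathsf T_i$, their Lagrange polynomials are
\[
\frac1\mu\Big(1+2\sum_{i=1}^{\mu-1}\mathsf T_i(2s_j)\mathsf T_i(2s)\Big),
\]
so they are bounded by $2$ on that interval. Let $c_j$ be the coefficient of $s^k$ in the $j$th one. Markov's inequality, applied $k$ times, gives $|c_j|\le2(2\mu^2)^k$. By interpolation, $\sum_jc_js_j^i$ equals $1$ for $i=k$ and $0$ for all other $i<\mu$. Hence, for $|z|\le1$,
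\[
\psi_k^{-1}\sum_{j=1}^\mu c_j\,\psi(z_0+s_jz)=z^k+O(\mu^{2k+1}2^{-\mu}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $\Lambda\ge1$. Suppose that $\Phi:[-1,1]^{dn}\to\R$ extends holomorphically to the polydisc $\|v\|_\infty<1/\Lambda$, with $|\Phi|\le2$ there. If $|\Phi-f_\sigma|\le(4n\Lambda)^{-N(N+1)}$ on the real cube, then $|\Phi_N-f_\sigma|\le n^{-N}$ on the real cube.
\end{lemma}

\begin{proof}
Put $\eta=(4n\Lambda)^{-N}\le\frac12$ and fix $v$ in the cube. By Cauchy's estimate, the homogeneous terms of $\Phi$ satisfy $|\Phi_j(v)|\le2\Lambda^j$. For real $|z|\le\eta/\Lambda$, the terms of $\Phi(zv)$ of degree greater than $N$ therefore sum to at most $4\eta^{N+1}$ in modulus. It follows that the polynomial
\[
\sum_{j=0}^N\Phi_j(v)z^j-f_\sigma(v)z^N
\]
is bounded by $5\eta^{N+1}$ on $[-\eta/\Lambda,\eta/\Lambda]$. Chebyshev's bound on the leading coefficient gives
\[
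|\Phi_N(v)-f_\sigma(v)|\le5\eta^{N+1}(2\Lambda/\eta)^N=5(2n)^{-N}\le n^{-N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlp}]
(a) Replace each product in the network of Theorem~\ref{thm:lower}(a) by the MLP of Lemma~\ref{lem:product}. The entries of $M_a$ and $M_b$ lie in $[-1,1]$ and are averages of products from the first layer. Their approximations therefore have error $\mu^{O(1)}2^{-\mu}$, and lie in $[-2,2]$ for large $\mu$. The output is a fixed polynomial in these entries, so the final error is also $\mu^{O(1)}2^{-\mu}$, with constants independent of $n$. Take $\mu=\lceil(C+1)\log_2n\rceil$.

(b) Suppose that an MLP $\Phi$ as in the statement has error at most $n^{-C}$. Put $R=2C_0n^{2\kappa}$ and $\Lambda=2dR^{L+1}$. Each neuron, and the output, has at most $2n^\kappa$ incoming weights, each of magnitude at most $n^\kappa$.

For complex $v$ with $\|v\|_\infty<1/\Lambda$, every inner product has modulus at most $d/\Lambda$. By induction on $j$, each preactivation and each neuron in layer $j$ differs from its value at the origin by at most $R^jd/\Lambda\le\frac12$. The values at the origin are real, so all preactivations stay in the strip, which justifies the use of $|\psi'|\le C_0$ at each step. Thus $\Phi$ is holomorphic on this polydisc, and $|\Phi|\le|\Phi(0)|+\frac12\le2$ there.

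For large $n$ we have $4n\Lambda\le n^{3\kappa(L+1)}$, so $n^{-C}\le(4n\Lambda)^{-N(N+1)}$. Lemma~\ref{lem:taylor} gives $|\Phi_N-f_\sigma|\le n^{-N}$ on the cube. The MLP is a network of order $0$, depth $L$, and fan-in $1$. By Proposition~\ref{prop:robust}, it has at least $n^{\beta_L/(576L)-1}>n^\kappa$ neurons, a contradiction.
\end{proof}

\end{document}
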